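# The number of iterations of stopping time-based policy iteration for deterministic Markov decision processes with rewards −1, 0, 1

Claude

*Autonomous unpublished manuscript*

**Abstract.** Van der Wal's stopping time-based policy iteration algorithm compares Laurent coefficients up to order $n$ and ends with an $(n-1)$-discount optimal policy. We determine how many iterations it can take on deterministic Markov decision processes with $N$ states and rewards in $\{-1,0,1\}$. Let the stopping time be transition memoryless and finite on every sequence of states, as in Howard's algorithm and its Gauss-Seidel version. Then for each fixed $n\ge0$ the worst case is $N^{n+3}$, up to a power of $\log N$. For $n=N$, the order used to reach $\infty$-discount optimality, it is $\exp(N^{1/3+o(1)})$.

## 1. Introduction and notations

We consider finite Markov decision processes (MDPs) whose discount factor $\beta$ tends to 1, under the $n$-discount optimality criteria of Miller and Veinott [11, 13]. Van der Wal [14] extended Howard's policy iteration algorithm [10] to a family PIA$(n,\tau)$, indexed by an order $n$ and a stopping time $\tau$. He proved that it ends with an $(n-1)$-discount optimal policy, and with an $\infty$-discount optimal one if $n$ is the number of states. His termination argument only uses that there are finitely many policies. We ask how far this can be improved, and in particular what one more order costs.

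With stochastic transitions (Fearnley [6]) or large rewards (Zhong and Ye [15]), Howard's algorithm is already exponential for the average reward. So we take deterministic transitions and rewards in $\{-1,0,1\}$, and call such an MDP a *unit MDP*. We show that on unit MDPs with $N$ states the worst case is $N^{n+3}$ for fixed $n$, up to logarithmic factors. The upper bound holds for every stopping time admitted in [14]. The lower bound holds for each of them that is finite on all state sequences, and the numbering of the states in the example depends on the stopping time.

For the average reward in deterministic MDPs, quadratic lower bounds were given by Hansen and Zwick [9] and, with polynomially bounded rewards, by Asadi, Chatterjee and de Raaij [2]. A polynomial upper bound for such rewards is proved in [15]. To our knowledge the exponent for unit MDPs was not known for any $n$, not even for $n=0$.

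For large $n$ the closest results concern Howard's algorithm for discounted deterministic MDPs. Zhong and Ye obtain $\exp(\Omega((N/\log N)^{1/4}))$ iterations with two actions and rewards in $\{0,\dots,88\}$. Mukherjee and Kalyanakrishnan [12] prove the upper bound $\exp(N^{1/2+o(1)})$ for bounded integer rewards and every $\beta$. Allamigeon et al. [1] reduce the order needed for $\infty$-discount optimality in such MDPs to $O(\sqrt N)$. We show that for unit MDPs and $\beta\uparrow1$ the right exponent is $1/3$. Our examples use eight actions.

Two devices are shared with [15]: two copies of a graph in which ever better cycles are formed, and the replacement of large rewards by polynomials in $\beta$. Chains of states that slow down policy iteration go back to Friedmann [7] and Fearnley [6].

Let $S=\{1,\dots,N\}$, $N\ge2$. An action in state $i$ is an arc $a:i\to j$ with a reward $r$. Parallel arcs are allowed. A policy $f$ selects an arc $f(i)$ in each state. With $\varepsilon=1-\beta$ its discounted value is
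$$v_f=\sum_{k\ge-1}c_{k,f}\,\varepsilon^k .$$
For Laurent series in $\varepsilon$ we write $u\succeq u'$ if $u-u'$ is zero or has a positive leading coefficient. We write $u\equiv_n u'$ if $u-u'=O(\varepsilon^{n+1})$, and $u\succeq_n u'$ if either relation holds. Vectors are compared componentwise. Fix a policy $f^*$ with $v^*:=v_{f^*}\succeq v_f$ for all $f$ (Blackwell [4]). Then $f$ is $k$-discount optimal if $v_f\equiv_k v^*$.

A set $T\subset S^2$ defines the transition memoryless stopping time $\tau$, the time at which the first transition in $T$ is completed. As in [14], $\tau$ must be finite under every policy. This means that the arcs outside $T$ form no cycle. We call $\tau$ *universal* if it is finite on every sequence of states. Examples are $T=S^2$ (Howard) and $T=\{(i,j):j\ge i\}$ (Gauss-Seidel).

In this setting the improvement step of [14, section 4] takes the following form. Given $f$, define $u$ recursively, with maxima taken in the order $\succeq$, by
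$$u(i)=\max_{a:i\to j}u_a,\qquad u_a=\begin{cases}r+\beta v_f(j)&\text{if }(i,j)\in T,\\ r+\beta u(j)&\text{if }(i,j)\notin T.\end{cases}\tag{1.1}$$
Let $A_n(i,f)$ be the set of arcs $a$ in $i$ with $u_a\equiv_n u(i)$. The next policy $g$ has $g(i)\in A_n(i,f)$, and $g(i)=f(i)$ whenever this is possible. An *iteration* is a step with $g\ne f$. We extend a finished run by repeating its last policy. All unspecified constants are absolute, and $\log$ has base 2.

Section 2 collects some properties of the improvement step, from which section 3 derives the upper bound. In section 4 we build a weighted graph on which policy iteration executes a given program, and in section 5 we turn it into a unit MDP. Section 6 proves the lower bound, using a program that lists the Farey fractions. Section 7 treats large $n$.

## 2. Some properties of the improvement step

Part i) of the next lemma is theorem 5.1 in [14]. Part ii) is the familiar comparison with successive approximations.

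**Lemma 2.1.** *Let one step of PIA$(n,\tau)$, $n\ge0$, lead from $f$ to $g$. Then*

i) *$v_g\succeq_n v_f$, and $v_g\equiv_n v_f$ only if $g=f$;*

ii) *$v_g(i)\succeq_n r+\beta v_f(j)$ for every arc $i\to j$ with reward $r$;*

iii) *if $v_g\equiv_{n-1}v_f$ on a cycle of $g$, then $g=f$ on that cycle.*

**Proof.** Let $\psi(i)+v_f(i)$ be the return from $i$ if we use $g$ until $\tau$ and $f$ afterwards. Induction along the arcs outside $T$ gives $\psi+v_f\equiv_n u\succeq v_f$. So $\psi\succeq_n0$. If $i'$ is the state at time $\tau$, then $\delta=v_g-v_f$ satisfies
$$\delta(i)=\psi(i)+\beta^{\tau}\delta(i').\tag{2.1}$$

Suppose $\psi(i)\equiv_n0$. Since $u(i)\succeq u_{f(i)}\succeq v_f(i)$, we have $f(i)\in A_n(i,f)$, hence $g(i)=f(i)$. If this arc $i\to j$ is outside $T$, then $u_{f(i)}-v_f(i)=\beta(u(j)-v_f(j))$, so also $\psi(j)\equiv_n0$.

Take a cycle of $g$, of length $\ell$. Call a state on it a stopping state if the cycle enters it by a transition in $T$. There is at least one. If $\psi\equiv_n0$ in all stopping states, then by the previous paragraph $g=f$, and hence $\delta=0$, on the cycle. Otherwise (2.1) expresses $(1-\beta^\ell)\delta$ in each stopping state as a sum of terms $\beta^t\psi(j)\succeq_n0$, not all $\equiv_n0$. Then $\delta$ has a positive leading coefficient there, of order at most $n-1$. This proves iii).

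In both cases $\delta\succeq0$ in the stopping states. Iterating (2.1) now gives $\delta\succeq_n\psi\succeq_n0$ everywhere. If $\delta\equiv_n0$, then $\psi\equiv_n0$ and $g=f$, which proves i). Finally $v_g(i)\succeq_n u(i)\succeq u_a\succeq r+\beta v_f(j)$. □

**Lemma 2.2.** *Suppose that in a unit MDP $f$ leads from $i$ to a cycle of length $\ell$. Then $(1-\beta^\ell)v_f(i)$ is an integer polynomial of degree less than $N$, and $|c_{k,f}(i)|\le13N^{k+1}$.*

**Proof.** For some $s\le N-\ell$,
$$v_f(i)=\sum_{t<s}r_t\beta^t+(1-\beta^\ell)^{-1}\sum_{s\le t<s+\ell}r_t\beta^t .$$
This gives the first statement. For complex $|\varepsilon|\le1/N$ we have $|\beta^t|\le e$ if $t\le N$. With $z=\ell|\varepsilon|\le1$ we also have
$$|1-\beta^\ell|\ge z-(e^z-1-z)\ge(3-e)z.$$
So $v_f(i)$ has no pole in $0<|\varepsilon|\le1/N$, and $|v_f(i)|\le13N$ on $|\varepsilon|=1/N$. Cauchy's estimate completes the proof. □

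## 3. The upper bound

**Theorem 3.1.** *On a unit MDP with $N$ states, for every $n\ge0$ and every $\tau$ that is finite under all policies, PIA$(n,\tau)$ makes $O(N^{n+3}(1+n\log N))$ iterations.*

Let $f_0,f_1,\dots$ be a run and put $e_t=v^*-v_{f_t}\succeq0$. For an arc $a:i\to j$ put $\gamma_a=v^*(i)-r-\beta v^*(j)\succeq0$. By lemma 2.1 ii),
$$e_{t+1}(i)\preceq_n\gamma_a+\beta e_t(j).\tag{3.1}$$
Let *stage $k$* consist of the times at which $f_t$ is $(k-1)$-discount optimal but not $k$-discount optimal. Every policy counts as $(-2)$-discount optimal. By lemma 2.1 i), the stages $-1,\dots,n$ are consecutive intervals. We first bound their lengths.

**Lemma 3.2.** *For $-1\le k\le n-1$, stage $k$ has length $O((k+3)N^{k+5}\log N)$.*

**Proof.** In stage $k$ write $e_t=x_t\varepsilon^k+y_t\varepsilon^{k+1}+\cdots$. Let $(X_t,Y_t)$ be the lexicographically largest pair $(x_t(i),y_t(i))$. By lemma 2.2,
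$$0<X_t\le26N^{k+1},\qquad |Y_t|\le26N^{k+2}.$$
Apply (3.1) to the arcs of $f^*$, for which $\gamma_a=0$. This shows that $(X_{t+1},Y_{t+1})$ is lexicographically at most $(X_t,Y_t-X_t)$. So $X_t$ takes a given value $X$ at most $1+52N^{k+2}/X\le78N^{k+2}/X$ times.

By lemma 2.2, $(1-\beta^\ell)(1-\beta^{\ell'})e_t(i)$ is an integer polynomial for some $\ell\le N$ and some cycle length $\ell'$ of $f^*$. Hence $X=p/(\ell\ell')$ with an integer $1\le p\le26N^{k+3}$. The possible $\ell$ have sum at most $N^2$, and the possible $\ell'$ have sum at most $N$. So the sum of $1/X$ over all possible values is $O(N^3(k+3)\log N)$. □

**Proof of theorem 3.1.** By lemma 3.2 the run is $(n-2)$-discount optimal from a time $t_0=O(nN^{n+3}\log N)$ on, where $t_0=0$ if $n=0$. For $t\ge t_0$ let $x_t$ be the coefficient of $\varepsilon^{n-1}$ in $e_t$. It is nonincreasing in $t$, and $0\le x_t\le26N^n$.

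Call an arc *tight* if $\gamma_a\equiv_{n-1}0$. Along an arc of $f_t$ we have $e_t(i)=\gamma_a+\beta e_t(j)$. So $x_t(i)\ge x_t(j)$, with equality only if the arc is tight. Therefore every cycle $\Gamma$ of $f_t$ lies in a strong component $K$ of the graph of tight arcs, and $x_t$ has a constant value $x_t(\Gamma)$ on it. Define the *record*
$$\rho_t(K)=\min\{x_s(\Gamma):t_0\le s\le t,\ \Gamma\subset K\text{ a cycle of }f_s\},$$
with $\min\emptyset=\infty$.

We first count the possible records. Fix $K$ and $\ell$, and put $\phi=(1-\beta^\ell)v^*$. If $j$ lies on a cycle $\Gamma\subset K$ of $f_s$ of length $\ell$, then
$$\phi(j)\equiv_n(\text{an integer polynomial})+\ell\,x_s(\Gamma)\,\varepsilon^n.\tag{3.2}$$
Along a tight arc, $\phi(i)\equiv_n(1-\beta^\ell)r+\beta\phi(j)$. So (3.2) holds in every state of $K$, and $\ell x_s(\Gamma)$ is determined modulo 1 by $K$ and $\ell$. There are $N$ pairs $(K,\ell)$ with $\ell\le|K|$. Hence the records change at most $N(26N^{n+1}+1)\le27N^{n+2}$ times in all.

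Now suppose $\rho_t=\rho_{t+2N}$. By (3.1), $x_{s+1}(i)\le x_s(j)$ along tight arcs. So $x_{t+N}\le\rho_t(K)$ on each component $K$. Let $g=f_{t+2N}$ and let $\Gamma\subset K$ be a cycle of $g$. On $\Gamma$ we have
$$\rho_t(K)=\rho_{t+2N}(K)\le x_{t+2N}\le x_{t+N}\le\rho_t(K).$$
Lemma 2.1 iii), applied backwards in time, shows that $\Gamma$ is already a cycle of $f_{t+N}$. Thus $v_g=v_{f_{t+N}}$ on all cycles of $g$.

Every state reaches such a cycle within $N-1$ transitions of $g$. So $N-1$ applications of lemma 2.1 ii) give $v_{f_{t+2N-1}}\succeq_n v_g$. By lemma 2.1 i) the run has finished. Hence at most $2N(27N^{n+2}+1)$ iterations follow $t_0$. □

To attain this bound, a run has to meet about $N^{n+2}$ cycles and spend about $N$ steps on each. The next three sections construct such a run.

## 4. A graph that executes a program

In this section an arc has a real weight $w$ and a positive integer duration $d$. The *mean* of a cycle is its weight divided by its duration. Given a policy, let $\lambda(i)$ be the mean of the cycle reached from $i$. Let $h$ be any vector with $h(i)=w-d\lambda(j)+h(j)$ along the arcs $i\to j$ of the policy. In a *greedy step* every vertex selects an arc that maximizes
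$$\bigl(\lambda(j),\ w-d\lambda(j)+h(j)\bigr)\tag{4.1}$$
lexicographically, with ties broken arbitrarily. The second entry is the *score* of the arc.

A *program* on $\{0,1\}^m$ is an acyclic directed multigraph with one source and one sink and the following properties.

- Each node other than the sink has two outgoing edges, with tests $x_i=0$ and $x_i=1$ for some $i$. Each node has at most four incoming edges.
- All source-sink paths have the same length.
- An edge may carry one label $(i,b)$, with $b\in\{0,1\}$. Each label occurs at most twice. For each $i$, every source-sink path has exactly one edge labelled $(i,0)$ or $(i,1)$.

The labels of a source-sink path spell a word in $\{0,1\}^m$. Let $F(x)$ be the word of the path whose tests are passed by $x$. Add a *root* edge from the sink to the source. The edges, including the root, are called *cells*. Let $s$ be their number.

Choose integers $\Delta>s$, $L\ge1$ and $d_*,d_i\ge0$, and reals $\alpha_i\ge0$ and $Z>0$. Our graph has two copies of the following parts.

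*Chains.* The root is a chain of $\Delta$ vertices, and every other cell is a chain of $5\Delta$ vertices. The first vertex of a chain is its *head*.

*Ring arcs.* Each chain vertex but the last has an arc of weight 0 and duration 1 to the next one. The last vertex of cell $z$ has an arc to the head of $z'$ whenever edge $z'$ ends where edge $z$ begins. So these arcs run through the program backwards. Their weight and duration are $(\alpha_i,L+d_i)$ if $z$ has label $(i,1)$, $(0,L+d_*)$ if $z$ is the root, and $(0,L)$ otherwise.

*Gate.* The gate is a vertex with a single arc, of weight $-3Z$ and duration $L$, to the head of the root in its own copy. Every chain vertex has an arc of weight 0 and duration 1 to each of the two gates.

*Rails.* For every cell $z$ with test $x_i=b$ and every cell $z'$ with label $(i,b)$ in the other copy, there is a path of $5\Delta$ new vertices, joined by arcs of weight 0 and duration 2. Its last vertex has an arc of weight $-2Z$ and duration $L$ to the head of $z'$. The $j$-th vertex of $z$ has an arc of weight 0 and duration 1 to the $j$-th vertex of this rail.

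Every vertex has at most eight outgoing arcs. The sum $W$ of all positive weights and the sum $\Theta$ of all durations satisfy
$$W\le16\sum\alpha_i,\qquad \Theta\le90s\Delta+14sL+16\Bigl(d_*+\sum d_i\Bigr).\tag{4.2}$$
In each copy, the cycles of ring arcs correspond to the source-sink paths. Such a cycle with word $x$ has mean
$$\mu(x)=\frac{\sum\alpha_ix_i}{\ell_0+\sum d_ix_i},\tag{4.3}$$
where $\ell_0$ does not depend on the path and $\ell_0-d_*\le s(5\Delta+L)$.

**Theorem 4.1.** *Let $x^0$ be the word of a source-sink path, and let $x^{j+1}=F(x^j)$. Suppose that $M\ge1$ and*
$$0<\mu(x^0)<\dots<\mu(x^M),\qquad Z>W+\mu(x^M)\Theta.\tag{4.4}$$
*Then there is an initial policy such that every infinite sequence of greedy steps from it changes the policy at some step $t\ge M\Delta$.*

Call a policy *ready for $x$* if the following two conditions hold.

- In one copy, called active, it contains a cycle $\Gamma$ of ring arcs with word $x$. All its other cycles have smaller mean.
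- Every chain vertex from which it leads to $\Gamma$ lies on $\Gamma$, or is among the last $2\Delta$ vertices of a chain in the active copy.

The theorem rests on the following lemma.

**Lemma 4.2.** *Let $f_0$ be ready for $x=x^j$, $j<M$, and let $f_1,f_2,\dots$ follow by greedy steps. Then for some $t^*$ with $\Delta<t^*\le2\Delta$, the policy $f_{t^*}$ differs from $f_{t^*-1}$ and is ready for $F(x)$.*

**Proof.** Put $\lambda=\mu(x)>0$ and call the other copy passive. A passive cell with a test is *open* if $x$ passes the test, and *shut* if not. The active cells off $\Gamma$ are also called shut. The open cells and the passive root are *live*. The live cells contain exactly one cycle $\Gamma'$ of ring arcs, and its word is $F(x)$.

Each open cell has exactly one rail that ends on $\Gamma$, which we call its *true rail*. All other rails from passive cells end in shut heads. We say that a vertex *exits* if it selects the arc to the active gate.

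Normalize $h$ to be 0 in the head of the active root. If an arc leads to $\Gamma$, follow it and then the current policy up to that head. No arc is repeated on this route. Let the *penalty* of the arc be minus the sum of the negative weights on the route. The penalty of a vertex is that of its selected arc. Penalties are multiples of $Z$, and score plus penalty lies in $[-\lambda\Theta,W]$. So by (4.4) a smaller penalty means a strictly larger score.

*The first step.* Every chain vertex can exit, so it selects an arc that leads to $\Gamma$ under $f_0$. By readiness, the vertices of $\Gamma$ keep their arcs, the vertices of open cells take their true rails, and all other passive chain vertices exit. In an active shut cell the last $2\Delta+1$ vertices exit or take a ring arc, and the others exit. So $\Gamma$ is the only cycle of $f_1$.

Let $t^*\in\{2,3,\dots,\infty\}$ be the first later time at which the set of cycles is not $\{\Gamma\}$. For $1\le t<t^*-1$, induction on the distance to $\Gamma$ under $f_{t+1}$ gives
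$$h_{t+1}(i)\ge\max_{i\to j}\{w-d\lambda+h_t(j)\}\ge h_t(i).\tag{4.5}$$

*The following steps.* We claim that for $1\le t\le\min(t^*,2\Delta)$:

a) $f_t$ contains $\Gamma$, and no chain vertex selects the passive gate or a rail other than a true rail;

b) all vertices of a shut cell exit, except possibly the last $t$ if the cell is passive, or the last $2\Delta+t$ if it is active;

c) if $t\ge2$, every vertex of an open cell but the last takes its ring arc;

d) the last $\min(t-1,\Delta)$ vertices of the passive root take ring arcs, and the others exit.

This holds for $t=1$. Assume it up to some $t<\min(t^*,2\Delta)$. By b), all shut heads exit and have penalty $3Z$. All passive chain vertices have penalty at least $2Z$. So the arcs excluded in a) have penalty at least $4Z$, and lose to an exit. At a vertex of $\Gamma$, only the current arc has penalty 0. This gives a) at time $t+1$.

If the next vertex in a chain exits, then exiting at once scores $\lambda$ more than the ring arc. This gives b), and the second half of d).

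By (4.5), $h_t$ in a vertex of an open cell is at least the score of its true rail. Such a vertex therefore has penalty $2Z$. Entering the rail one vertex later saves one unit of duration. So a ring arc inside an open cell scores at least $\lambda$ more than the true rail, which in turn beats an exit. This gives c).

The last vertex of the passive root has a ring arc to an open head, of penalty $2Z$. By (4.5), a root vertex that selects an arc of penalty $2Z$ has penalty $2Z$ from then on, as long as $t<t^*$. Its predecessor then prefers the ring arc to an exit. This completes d).

*The new cycle.* Suppose $t^*\le2\Delta$. Every arc of $f_{t^*}$ has a score under $f_{t^*-1}$ that is at least $h_{t^*-1}$ in its initial vertex. So every cycle of $f_{t^*}$ has mean at least $\lambda$. As $Z>W$, it has no arc of negative weight, and so consists of ring arcs. By b) it avoids the shut cells. Thus the cycles of $f_{t^*}$ are $\Gamma$ and $\Gamma'$, and d) gives $t^*>\Delta$.

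Suppose instead that $t^*>2\Delta$. For $\Delta<t\le2\Delta$, the policy $f_t$ runs through each live cell from its head to its last vertex. Let $H_t(z)$ be the value of $h_t$ in the head of a live cell $z$. If $z$ has a ring arc to a live cell $z'$, let $c(z,z')$ be the weight minus $\lambda$ times the duration from head to head. By (4.5),
$$H_{t+1}(z)\ge c(z,z')+H_t(z'),\qquad\Delta<t<2\Delta.\tag{4.6}$$
A live head has penalty $2Z$. So its route under $f_{2\Delta}$ passes through at most $s$ live cells and then takes a true rail. In the last of these cells, $H_{\Delta+1}$ is at least the value of the remaining route. Applying (4.6) along the route gives $H_{\Delta+s}\ge H_{2\Delta}$. Since $\Delta>s$, it follows that $H_{2\Delta-1}=H_{2\Delta}$. Summing (4.6) around $\Gamma'$ now yields $\mu(F(x))\le\lambda$, contrary to (4.4). So $t^*\le2\Delta$.

*Readiness.* The best cycle of $f_{t^*}$ is $\Gamma'$. By a), no active chain vertex leads to it. A passive chain vertex can reach it only along ring arcs, and by b) without meeting a shut head. Each node of the program has exactly one live outgoing edge, counting the root. So a live cell with a ring arc into $\Gamma'$ is itself on $\Gamma'$. Working backwards along the route, we see that a chain vertex leading to $\Gamma'$ is on $\Gamma'$ or in a passive shut cell. In the latter case it is among the last $t^*\le2\Delta$ vertices. Hence $f_{t^*}$ is ready for $F(x)$, with the copies interchanged. □

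**Proof of theorem 4.1.** Select a cycle of ring arcs with word $x^0$ in one copy. Send all other chain vertices to the gate of the other copy. The only other cycle has negative mean, so this policy is ready for $x^0$. Now apply lemma 4.2 $M$ times. □

## 5. From weights to Laurent coefficients

Call a number $w$ *$(k,L)$-representable* if some polynomial in $\beta$, of degree less than $L$ and with coefficients in $\{-1,0,1\}$, equals $w\varepsilon^k+O(\varepsilon^{k+1})$. Repeating the coefficient sequence $p$ times shows that $\pm pw$ is then $(k,pL)$-representable.

**Lemma 5.1.** *In the situation of theorem 4.1, let $0\le k\le n$ and $\sigma>0$. Suppose that $\sigma w$ is $(k,L)$-representable for every arc weight $w$. Let $N\ge3\Theta$ and let $\tau$ be universal. Then there are a unit MDP with $N$ states and at most eight actions per state, and an initial policy, from which every run of PIA$(n,\tau)$ makes at least $M\Delta$ iterations.*

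**Proof.** Replace each arc $a$ of duration $d$ by a path of $3d$ transitions through new states with one action. If the weight is zero, let all rewards be zero. Otherwise $d\ge L$, and we take as rewards the coefficients of the polynomial representing $\sigma w$, followed by zeros. This uses at most $3\Theta$ states. Make the remaining states absorbing.

As $\tau$ is universal, $T$ contains $(i,j)$ or $(j,i)$ for all $i,j$. So we can number the states such that on every path the transition between the first two new states is in $T$. For the action corresponding to $a:i\to j$, (1.1) then becomes
$$u_a=\sigma w\varepsilon^k+O(\varepsilon^{k+1})+\beta^{3d}v_f(j).$$
In the original vertices $v_f=O(\varepsilon^{k-1})$. Write $v_f=\frac\sigma3\lambda\varepsilon^{k-1}+\sigma h\varepsilon^k+\cdots$ there. Then
$$u_a=\tfrac\sigma3\lambda(j)\,\varepsilon^{k-1}+\sigma\bigl(w-d\lambda(j)+h(j)\bigr)\varepsilon^k+\cdots.\tag{5.1}$$
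Since $u_{f(i)}=v_f(i)$, the vectors $\lambda$ and $h$ are as required in (4.1). As $k\le n$, every step of PIA$(n,\tau)$ is a greedy step, including the steps after the run has finished. Theorem 4.1 completes the proof. □

By (5.1), the same conclusion holds for Howard's discounted algorithm at any fixed $\beta$ sufficiently close to 1.

The next lemma uses Prouhet's classical product.

**Lemma 5.2.** *Let $\sigma=2^{n(n+1)/2}$, and let $E$ and $p$ be integers with $0\le p\le(n+1)E$. Then $\sigma2^p$ is $(n,2^{n+1+E})$-representable.*

**Proof.** Write $p=p_0+\dots+p_n$ with integers $0\le p_0\le\dots\le p_n\le E$, and put $t_j=2^{j+p_j}$. Since $t_j\ge2t_{j-1}$, the polynomial
$$(1+\beta+\dots+\beta^{t_0-1})\prod_{j=1}^n(1-\beta^{t_j})$$
has coefficients in $\{-1,0,1\}$ and degree less than $2t_n$. Its leading term in $\varepsilon$ is $t_0\cdots t_n\varepsilon^n=\sigma2^p\varepsilon^n$. □

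## 6. The lower bound

**Theorem 6.1.** *There are constants $C$ and $N_0$ such that the following holds for all $N\ge N_0$, all $n\ge0$ and every universal $\tau$. There are a unit MDP with $N$ states and at most eight actions per state, and an initial policy, from which every run of PIA$(n,\tau)$ makes at least*
$$\left(\frac{N}{2^n(\log N)^C}\right)^{n+3}$$
*iterations.*

Together with theorem 3.1, this gives the exponent $n+3$ for every fixed $n$. It also shows that the worst case is $N^{(1+o(1))(n+3)}$ whenever $n=o(\log N)$.

For the proof we need a program whose successive cycles have very close means. So we vary both their weight and their duration.

**Lemma 6.2.** *Let $P\ge1$ and $Q\ge128$ be powers of 2. There are a program with $(\log PQ)^{O(1)}$ cells and numbers $\alpha_i,d_i\in\{0,1,2,4,\dots\}$, with $\sum\alpha_i<4P$ and $\sum d_i<Q$, that have the following property. If $\ell_0=Q$, then for some word $x^0$ of a source-sink path and some $M\ge PQ/50$, the iterates $x^{j+1}=F(x^j)$ satisfy*
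$$0<\mu(x^0)<\dots<\mu(x^M)\le2P/Q.$$

**Proof.** Let $0/1=p_0/q_0<p_1/q_1<\cdots$ be the nonnegative reduced fractions with denominator at most $Q$. They obey the Farey recurrence [8, chapter 4]
$$(p_{t+1},q_{t+1})=\left\lfloor\frac{Q+q_{t-1}}{q_t}\right\rfloor(p_t,q_t)-(p_{t-1},q_{t-1}).$$
The inverse squares of the primes have sum less than $0.46$. So at least $0.54PQ$ pairs in $[1,P]\times[1,Q]$ are coprime, and at least $PQ/25$ of these have second entry above $Q/2$. Hence at least $PQ/25$ of the fractions lie in $(0,2P/Q]$.

For such a fraction let $\xi_t$ be the binary word with the six fields
$$p_t,\quad q_t,\quad p_{t-1},\quad q_{t-1},\quad \omega_t=p_t\lceil Q/q_t\rceil,\quad \eta_t=q_t\lceil Q/q_t\rceil-Q.$$
Here $\omega_t<4P$ and $0\le\eta_t<Q$. We give these two fields $\log4P$ and $\log Q$ bits, and $m=O(\log PQ)$ bits suffice in all. Let the $\alpha_i$ be the place values in the field $\omega$, and the $d_i$ those in the field $\eta$. Set all others to zero. By (4.3),
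$$\mu(\xi_t)=\frac{\omega_t}{Q+\eta_t}=\frac{p_t}{q_t}.$$

The word $\xi_{t+1}$ is obtained from $\xi_t$ by a bounded number of additions, subtractions, multiplications and integer divisions. These operations have Boolean circuits of fan-in two and depth $O(\log m)$. For division this is the theorem of Beame, Cook and Hoover [3]. So every output bit has an and-or formula with $m^{O(1)}$ literals.

Evaluating such a formula from left to right gives an acyclic test graph with one node per literal and two final nodes, one for each outcome $b$. Call a node *idle* if both its edges go to the same node. Make the final nodes for bit $i$ idle, label their edges $(i,b)$, and lead them to the first node for the next bit, or to the sink after the last bit.

Insert idle nodes so that all edges join consecutive levels. One more layer of idle nodes replaces $r$ incoming edges of a node by $2\lceil r/4\rceil$. So inserting the same number $O(\log m)$ of layers before every level brings all indegrees down to at most four. The result is a program of size $m^{O(1)}$ with $F(\xi_t)=\xi_{t+1}$. Take $x^0=F(\xi_1)$. Then $M\ge PQ/25-2\ge PQ/50$. □

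**Proof of theorem 6.1.** We may assume $2^n(\log N)^C\le N$, since otherwise one iteration suffices. Then $n\le\log N$. Choose a power of 2, $B=(\log N)^{O(1)}$, that exceeds the number of cells in lemma 6.2 for all $Q\le N$ and $P\le N^{1+\log N}$.

Let $Q$ be the power of 2 with $N/1000<Q\le N/500$, and define
$$\Delta=\frac Q{8B},\quad 2^E=\frac\Delta{2^{n+3}},\quad L=3\cdot2^{n+1+E},\quad Z=2^{(n+1)E},\quad P=\frac Z{256}.$$
If $C$ and $N_0$ are large enough, then $\Delta\ge B$ and $E\ge8$. Take the program of lemma 6.2. Since $L\le\Delta$, we have $s(5\Delta+L)<Q$. So we can choose $d_*\le Q$ such that $\ell_0=Q$.

By (4.2), $W\le64P$ and $\Theta\le13Q+32Q=45Q$. Hence $3\Theta\le N$, and
$$W+\mu(x^M)\Theta\le154P<Z.$$
Thus (4.4) holds. Every nonzero weight is $-2Z$, $-3Z$, or a power of 2 not exceeding $Z$. By lemma 5.2 we may apply lemma 5.1 with $k=n$. The number of iterations is at least
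$$M\Delta\ge\frac{ZQ\Delta}{12800}\ge\frac{2^{(n+3)E}}{12800}.$$
As $2^E\ge N/(64000\,B\,2^n)$, the theorem follows. □

## 7. Large n and ∞-discount optimality

The growth by a factor $N$ per order cannot go on until $n=N$. In this section we show that, up to a logarithmic factor in the exponent, the worst case is reached at order $N^{1/3}$.

**Theorem 7.1.** *There are constants $c,C,N_0>0$ such that the following holds for all $N\ge N_0$ and $n\ge0$.*

i) *For every universal $\tau$ there are a unit MDP with $N$ states and at most eight actions per state, and an initial policy, from which every run of PIA$(n,\tau)$ makes at least $2^{c\min(n,N^{1/3})}$ iterations.*

ii) *On every unit MDP with $N$ states, and for every $\tau$ that is finite under all policies, PIA$(n,\tau)$ makes at most $N^{CN^{1/3}}$ iterations.*

Both parts use a theorem of Borwein, Erdélyi and Kós [5]. A polynomial $\sum_{j\le d}a_jz^j$ with $|a_j|\le1$ and $a_0\ne0$ has at most $O(\sqrt{d(1-\ln|a_0|)})$ zeros at 1. Dividing by 2 and by a power of $z$, we obtain a constant $\kappa\ge1$ with the following property.

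(7.1) A nonzero polynomial of degree less than $L$, with integer coefficients in $[-2,2]$, has at most $\kappa\sqrt L$ zeros at 1.

Bounds on the zeros of such polynomials near 1 also underlie [12]. For part i) we need the following consequence of (7.1).

**Lemma 7.2.** *Let $L_0$ be an integer with $m=\lfloor\sqrt{L_0}/(2\kappa)\rfloor\ge1$. For some $k\le\kappa\sqrt{L_0}$ there are positive $(k,L_0)$-representable numbers $\alpha_0,\dots,\alpha_{m-1}$ with $\alpha_{i+1}\ge2\alpha_i$.*

**Proof.** Consider the $2^{L_0}$ polynomials in $\beta$ of degree less than $L_0$ with coefficients 0 and 1. By (7.1) they are distinguished by their coefficients of $\varepsilon^k$, $0\le k\le\kappa\sqrt{L_0}$. Split them according to these coefficients, one after the other. There are at most $2\kappa\sqrt{L_0}$ rounds, so some class is split into at least $2^m$ parts.

This gives $2^m$ polynomials that agree below some order $k$, and whose coefficients of $\varepsilon^k$ form a set $\Sigma_{m-1}$ of size $2^m$. All differences within this set are $(k,L_0)$-representable. Let $\Sigma_{i-1}$ consist of the $2^i$ smallest or the $2^i$ largest elements of $\Sigma_i$, whichever has the smaller diameter. Take for $\alpha_i$ the diameter of $\Sigma_i$. □

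**Proof of theorem 7.1.** i) For $n$ below any fixed constant the statement follows from theorem 6.1. For larger $n$, take $k$, $m$ and the $\alpha_i$ from lemma 7.2, with $L_0$ chosen below.

We use the program that adds 1 to a binary number with bits $x_0,\dots,x_{m-1}$. Its nodes are the reachable pairs $(i,y)$ of a position and a carry, with source $(0,1)$. The edge with test $x_i=b$ has label $(i,(b+y)\bmod2)$. It goes to $(i+1,by)$, or to the sink if $i=m-1$. So $s\le4m$. Put
$$d_*=d_i=0,\qquad\Delta=4m+1,\qquad Z=752\,\alpha_{m-1},\qquad L=2256\,L_0.$$
All weights are then $(k,L)$-representable. The means of the words $1,2,\dots,2^m-1$ are positive and strictly increasing. Further, $\ell_0\ge m(\Delta+L)$ and $\Theta\le360m(\Delta+L)$. Hence $W+\mu(x)\Theta\le376\sum\alpha_i<Z$ for all $x$.

Lemma 5.1, with $\sigma=1$, gives at least $2^m-2$ iterations, provided that $\kappa\sqrt{L_0}\le n$ and $3\Theta\le N$. Since $\Theta=O(L_0^{3/2})$, both conditions can be met with $\sqrt{L_0}$ proportional to $\min(n,N^{1/3})$.

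ii) Let $k=\lceil N^{1/3}\rceil$. If $n\le k$, apply theorem 3.1. Otherwise, by lemma 3.2, all policies after the first $N^{O(k)}$ are $k$-discount optimal.

Put $L=\lfloor(k/\kappa)^2\rfloor$. If a $k$-discount optimal policy leads from $i$ to $j$ in $L$ transitions, then its rewards satisfy
$$\sum_{t<L}r_t\beta^t\equiv_k v^*(i)-\beta^Lv^*(j).$$
By (7.1), $i$ and $j$ determine these rewards. So the first $2N$ rewards from $i$ are determined by the states at times $L,2L,\dots,\lceil2N/L\rceil L$.

These $2N$ rewards determine $v_f(i)$. Indeed, if two policies share them, then by lemma 2.2 the difference of their values has a numerator of degree less than $2N$ that is divisible by $\beta^{2N}$.

Thus $v_f(i)$ takes at most $N^{\lceil2N/L\rceil}$ values in the rest of the run. By lemma 2.1 i), at most $N^{1+\lceil2N/L\rceil}=N^{O(N^{1/3})}$ iterations remain. □

In particular, for every universal $\tau$, the algorithm of [14] for $\infty$-discount optimality needs $\exp(N^{1/3+o(1)})$ iterations on unit MDPs in the worst case. We have not determined the logarithmic factors, either here or for fixed $n$.
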